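\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fs}{\mathcal{F}_i^*}
\newcommand{\Fr}{\mathcal{F}_{i,r}^*}
\newcommand{\BT}{\mathcal{B}_T}
\newcommand{\emp}[1]{\|#1\|_{\mathrm{emp}}}
\newcommand{\pop}[1]{\|#1\|_{\nu}}
\newcommand{\loc}[1]{\|#1\|_{\infty,\mathcal{B}_T}}

\title{A short proof of the risk bound for learning\\ switched non-linear dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

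\begin{abstract}
Wang and Tyagi recently bounded the prediction risk of empirical risk minimization for a non-linear dynamical system with i.i.d.\ switching, observed along one trajectory. We give a short, self-contained proof of their theorem. Their critical radius equation turns out to be needed at a single scale, so one union bound replaces their truncated and chained law of large numbers. The tail estimate required for this union bound has an elementary martingale proof, which replaces Samson's concentration theorem. The resulting risk bound is slightly sharper than the original. We also show that one boundary value of a parameter has to be excluded from the printed statement.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Many systems alternate between finitely many operating modes, and the law of motion in each mode must be learned from one observed run. A basic model for this situation is
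\begin{equation}\label{eq:model}
X_{t+1}=f^*_{s(t+1)}(X_t)+\varepsilon_{t+1},\qquad t=0,\dots,T-1,\quad X_0=0.
\end{equation}
The modes $s(t)\in\{1,\dots,K\}$ are i.i.d.\ and observed, the noise is i.i.d.\ and sub-gaussian, and the unknown maps $f_i^*:\R^d\to\R^d$ lie in a known class $\mathcal F$.

\citet[Theorem 2]{WT} give a high-probability bound on the prediction risk of the empirical risk minimizer (ERM) in each mode, in terms of metric entropy and a critical radius. Their proof runs through nine lemmas and two separate chaining arguments. The first uses the hitting times of a mode, Ville's inequality and a maximal Bernstein inequality for martingales. The second treats a truncated quadratic process, and rests on a concentration theorem that \citet{Samson} proved by coupling. The purpose of this note is to show that much less is needed.

\subsection{Contributions}
\begin{enumerate}
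\item We prove the theorem of Wang and Tyagi (Theorem \ref{thm:WT}) under their assumptions, with their critical radius $r^*$ and with coefficient one in front of $(r^*)^2$. No concentration theorem is quoted. There are three simplifications.
\begin{itemize}
\item The population risk is compared with the empirical risk without chaining or truncation. Every function on the sphere of radius $r$ dominates, in magnitude, one of the functions $(|h|-r/2)_+$ with $h$ in an $r/2$-net. The critical radius equation already pays for a union bound over this net.
\item The lower tail of a single function is bounded directly, by following the square root of the conditional probability of the bad event along the trajectory (Lemma \ref{lem:tail}). This removes Samson's theorem from the argument.
\item In the empirical risk bound, switching is handled by conditioning on the modes. One exponential inequality then serves at all scales, with no stopping times or maximal inequalities.
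\end{itemize}
\item The same proof gives a sharper bound (Theorem \ref{thm:sharp}). With $\mu_i$ the expected number of visits to mode $i$, the confidence term improves from order $\mu_i^{-1/2}$ to order $\mu_i^{-1}$. One of the two entropy integrals disappears, and so does the lower bound on $\mu_i$.
\item The printed statement allows one boundary value of an integer parameter, $\overline K=1$, at which the entropy integral defining $r^*$ is empty. This appears to be an indexing slip. We prove the statement for every other value, and show in Appendix \ref{app:endpoint} that it is false for this one.
\end{enumerate}

\subsection{Related work}
We know of no proof of the switched bound other than that of \citet{WT}, who also survey the literature on switched linear systems. Our argument borrows from two lines of work.

\paragraph{Learning non-linear dynamical systems with one mode.}
The division of the proof into an empirical risk bound and a lower isometry follows \citet{ZT}, who build on \citet{Mendelson}; see also \citet{Scamp}. Rescaling to a sphere and using one net on it are also taken from \citet{ZT}. They apply Samson's theorem to the points of the net, whereas we apply Lemma \ref{lem:tail} to lower brackets, a classical device \citep{vdVW}. Our empirical risk bound is a high-probability, switched version of the martingale offset bound of \citet{ZSM}, which combines the offset method of \citet{RS} and \citet{LRS} with the chaining of \citet{Dudley}.

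\paragraph{Concentration for dependent sequences.}
Lemma \ref{lem:tail} is a variant of the lower tail inequality of \citet{Samson}, and uses his dependency matrix. Conditioning on the bad event and splitting its relative entropy over time is the method of \citet{Marton}. We replace the coupling step of that method by the triangle inequality in $L^2$. \citet{KR} earlier used martingales in place of couplings, for Hamming-Lipschitz functions.

\section{Problem setup and main results}\label{sec:setup}
We work in the setting of \citet{WT}, in which the mode sequence and the noise sequence are independent of each other. All functions are measurable, and $|\cdot|$ is the Euclidean norm. Fix a mode $i$ with probability $p_i>0$, and put $\mu_i:=Tp_i$ and $\mathcal I_i:=\{0\le t<T: s(t+1)=i\}$. An ERM is any
\[
\widehat f_i\in\arg\min_{f\in\mathcal F}\sum_{t\in\mathcal I_i}|X_{t+1}-f(X_t)|^2 .
\]
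Its error $\widehat g:=\widehat f_i-f_i^*$ belongs to $\Fs:=\mathcal F-f_i^*$. Let $\nu:=\frac1T\sum_{t=0}^{T-1}\Prob(X_t\in\cdot)$. For a scalar or vector valued function $g$, set
\[
\pop{g}^2:=\int|g|^2\,d\nu,\qquad \emp{g}^2:=\frac1{\mu_i}\sum_{t\in\mathcal I_i}|g(X_t)|^2 .
\]
Since $s(t+1)$ is independent of $X_t$, we have $\E\emp{g}^2=\pop{g}^2$ for every fixed $g$. For the same reason, the conditional prediction risk on an independent copy $(\widetilde X,\widetilde s)$ of the data $\mathcal D_T$ is
\[
R^{cond}_{T,i}(\widehat f_i):=\frac1{\mu_i}\sum_{t=0}^{T-1}\E\left[|\widehat g(\widetilde X_t)|^2\mathbf 1\{\widetilde s(t+1)=i\}\mid\mathcal D_T\right]=\pop{\widehat g}^2 .
\]

\subsection{Preliminaries}
For a radius $R_T$ specified below, let $\BT:=\{x:|x|\le R_T\}$ and $\loc{g}:=\sup_{x\in\BT}|g(x)|$. The hypotheses of \citet{WT} are grouped here into three.

\begin{assumption}[Model]\label{ass:noise}
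The data follow \eqref{eq:model} with $f_1^*,\dots,f_K^*\in\mathcal F$, and for some $\sigma>0$ we have $\E e^{\langle v,\varepsilon_1\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v\in\R^d$.
\end{assumption}

\begin{assumption}[Drift]\label{ass:drift}
For some $\alpha>0$, $\rho\in(0,1)$, $B<\infty$ and all $x$,
\[
\E\big[e^{\alpha|X_{t+1}|^2}\mid X_t=x\big]\le\rho e^{\alpha|x|^2}+B .
\]
\end{assumption}

\begin{assumption}[Function class]\label{ass:class}
If $g\in\Fs$ and $\lambda\in[0,1]$, then $\lambda g\in\Fs$. There is a square-integrable function $F$ with $|g|\le F$ for all $g\in\Fs$. Finally, $M_T:=\sup_{g\in\Fs}\loc{g}<\infty$.
\end{assumption}

Let $\mathcal N(\mathcal G,\epsilon)$ be the smallest size of an $\epsilon$-net of $\mathcal G$ for $\loc{\cdot}$. As in \citet{WT} and \citet{ZT}, a net is a subset of the class it covers. The entropy of the empty class is taken to be zero. Define
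\[
J_T(\epsilon):=\log\mathcal N(\Fs,\epsilon),\qquad
\Fr:=\{g\in\Fs:\pop{g}=r\},\qquad
I_T(F):=p_i\int_{\R^d\setminus\BT}F^2\,d\nu .
\]
Wang and Tyagi cover the class obtained by truncating the members of $\Fr$ at level $M_T$. Truncation changes no value on $\BT$, so that class has the same covering numbers as $\Fr$.

The pairs $Z_t:=(X_t,s(t+1))$, $0\le t<T$, form a Markov chain. Its dependency matrix \citep{Samson} is the upper triangular matrix $\Gamma$ with $\Gamma_{tt}=1$ and
\[
\Gamma_{jt}:=\sup_{z,z',A}\big|\Prob(Z_t\in A\mid Z_j=z)-\Prob(Z_t\in A\mid Z_j=z')\big|^{1/2},\qquad j<t .
\]
The persistence parameter is $S:=\|\Gamma\|_{\mathrm{op}}^2\ge1$. We use only the following immediate consequence of the definition. For $0\le\varphi\le1$ and $j\le t$, there is a constant $c\ge0$ such that
\begin{equation}\label{eq:osc}
c\le\E[\varphi(Z_t)\mid Z_0,\dots,Z_j]\le c+\Gamma_{jt}^2\qquad\text{almost surely.}
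\end{equation}
This also holds for the version of $\Gamma$ in \citet{ZT}, so either version may be used.

\subsection{Main results}
Fix $\delta\in(0,1)$, and put $u:=\log(4/\delta)>1$ and $C_{\rho,B}:=4+4B/(1-\rho)$. From now on $R_T$ is any radius with
\begin{equation}\label{eq:RT}
R_T\ge\sqrt{\frac1\alpha\log\left(\frac{TC_{\rho,B}}{\delta}\right)} .
\end{equation}

\begin{theorem}[{\citealp[Theorem 2]{WT}}]\label{thm:WT}
Let Assumptions \ref{ass:noise} to \ref{ass:class} hold, and let $\gamma\in[0,1/4]$. Let $r^*>0$ be any solution of
\begin{equation}\label{eq:critical}
\frac{p_ir^2}{2}=\Phi_1(r)+\Phi_2(r)+\Phi_3(r)+I_T(F),
\end{equation}
where
\begin{align*}
\Phi_1(r)&:=4M_Tr\sqrt{\frac{Sp_i}{T}}\left\{\sqrt{\log\mathcal N(\Fr,r)}+\sqrt{\log(4/\delta)}\right\},\\
\Phi_2(r)&:=10M_T\sqrt{\frac{Sp_i}{T}}\left\{\int_{r\gamma}^{r/2}\sqrt{\log\mathcal N(\Fr,\epsilon)}\,d\epsilon+r+r\sqrt{\log(3/\delta)}\right\},\\
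\Phi_3(r)&:=\sqrt2M_Tr\gamma\sqrt{\frac{\log(4/\delta)}{T}} .
\end{align*}
Then, for a constant $C_3$ depending only on $\sigma$, with probability at least $1-\delta$,
\begin{equation}\label{eq:WT}
\begin{aligned}
R^{cond}_{T,i}(\widehat f_i)\le C_3\inf_{\gamma_c>0,\,\gamma_f\in[0,\gamma_c]}\Bigg\{&\int_{\gamma_f}^{\gamma_c}\Bigg[\sqrt{\frac{J_T(\epsilon)}{\mu_i}}+\frac{J_T(\epsilon)}{\mu_i}\Bigg]d\epsilon+\frac{J_T(\gamma_c)}{\mu_i}\\
&+\sqrt d\,\gamma_f+\gamma_c^2+\frac{\log(e/\delta)}{\sqrt{\mu_i}}\Bigg\}+(r^*)^2 .
\end{aligned}
\end{equation}
\end{theorem}

The original statement also assumes $\mu_i\ge C_2\log(1/\delta)$, which we do not need. It takes $\gamma=2^{-\overline K}$ for a positive integer $\overline K$, so Theorem \ref{thm:WT} covers every $\overline K\ge2$. For $\overline K=1$ the integral in $\Phi_2$ is empty and the bound is false (Appendix \ref{app:endpoint}). Where Wang and Tyagi derive the equation, in their Lemma 8 and in Step 5 of the proof of their Proposition 2, the integral starts at $r2^{-(\overline K+1)}\le r/4$. Our proof applies unchanged to that version for every $\overline K\ge1$.

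We obtain Theorem \ref{thm:WT} from a statement that is simpler and stronger. Let
\[
H_T(r):=\log\mathcal N(\Fr,r/2),\qquad
\Psi(\gamma_f,\gamma_c):=\int_{\gamma_f}^{\gamma_c}\sqrt{\frac{J_T(\epsilon)}{\mu_i}}\,d\epsilon+\frac{J_T(\gamma_c)}{\mu_i}+\sqrt d\,\gamma_f+\gamma_c^2,
\]
and let $\Psi^*$ be the infimum of $\Psi$ over $\gamma_c>0$ and $\gamma_f\in[0,\gamma_c]$.

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{ass:noise} to \ref{ass:class} hold, and let $r>0$ satisfy
\begin{equation}\label{eq:onescale}
\frac{r^2}{2}\ge2M_Tr\sqrt{\frac{S(H_T(r)+u)}{\mu_i}}+\frac{I_T(F)}{p_i} .
\end{equation}
Then, for a constant $C$ depending only on $\sigma$, with probability at least $1-\delta$,
\[
R^{cond}_{T,i}(\widehat f_i)\le\max\left\{C\Big(\Psi^*+\frac{u}{\mu_i}\Big),\ r^2\right\}.
\]
\end{theorem}

The smaller confidence term matters in applications. The right side of \eqref{eq:WT} is always at least of order $\mu_i^{-1/2}$, whereas Theorem \ref{thm:sharp} allows faster rates.

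\section{Proof of Theorems \ref{thm:WT} and \ref{thm:sharp}}\label{sec:main}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $\sigma$. The next two propositions, stated under Assumptions \ref{ass:noise} to \ref{ass:class}, are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{proposition}[Empirical risk]\label{prop:upper}
If $\mu_i\ge u$, then $\emp{\widehat g}^2\lesssim\Psi^*+u/\mu_i$ with probability at least $1-3\delta/4$.
\end{proposition}

\begin{proposition}[Lower isometry]\label{prop:lower}
Let $r>0$ satisfy \eqref{eq:onescale}. With probability at least $1-\delta/4$, every $g\in\Fs$ with $\pop{g}\ge r$ satisfies $\pop{g}\le10\emp{g}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $\mu_i<u$, then \eqref{eq:onescale} and $S\ge1$ give $M_T\le r/4$ and $I_T(F)/p_i\le r^2/2$. Hence, deterministically,
\begin{equation}\label{eq:trivial}
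\pop{\widehat g}^2\le M_T^2+I_T(F)/p_i\le r^2 .
\end{equation}
If $\mu_i\ge u$, then with probability at least $1-\delta$ the conclusions of both propositions hold. The second gives $\pop{\widehat g}^2\le\max\{100\emp{\widehat g}^2,r^2\}$, and the first bounds $\emp{\widehat g}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:WT}]
Write $r=r^*$. Covering numbers are non-increasing in the scale and $\gamma\le1/4$, so the integral in $\Phi_2(r)$ is at least $\frac r4\sqrt{H_T(r)}$. Dividing \eqref{eq:critical} by $p_i$ and discarding non-negative terms gives
\[
\frac{r^2}{2}\ge M_Tr\sqrt{\frac{S}{\mu_i}}\left(4\sqrt u+\frac52\sqrt{H_T(r)}\right)+\frac{I_T(F)}{p_i},
\]
which implies \eqref{eq:onescale}. If $\mu_i<u$, then \eqref{eq:WT} follows from \eqref{eq:trivial}. Otherwise $\mu_i\ge1$, so $u/\mu_i\le2\log(e/\delta)/\sqrt{\mu_i}$, and Theorem \ref{thm:sharp} gives \eqref{eq:WT} with $C_3=2C$.
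\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:upper}
Define the linear functional
\[
\Lambda(h):=\frac1{\mu_i}\sum_{t\in\mathcal I_i}\langle\varepsilon_{t+1},h(X_t)\rangle .
\]
Comparing the losses of $\widehat f_i$ and $f_i^*$ gives $\sum_{t\in\mathcal I_i}|\varepsilon_{t+1}-\widehat g(X_t)|^2\le\sum_{t\in\mathcal I_i}|\varepsilon_{t+1}|^2$, that is,
\begin{equation}\label{eq:basic}
\tfrac12\emp{\widehat g}^2\le\Lambda(\widehat g).
\end{equation}
We need two consequences of Markov's inequality, proved in Section \ref{subsec:markov}.

\begin{lemma}[Localization]\label{lem:good}
Let $\mu_i\ge u$. With probability at least $1-\delta/2$, all $h:\R^d\to\R^d$ satisfy
\begin{equation}\label{eq:good}
\emp{h}\lesssim\loc{h}\qquad\text{and}\qquad\Lambda(h)\lesssim\sqrt d\,\loc{h}.
\end{equation}
\end{lemma}

\begin{lemma}[Offset bound for one function]\label{lem:offset}
Fix $h:\R^d\to\R^d$ and $\lambda,x>0$. With probability at least $1-e^{-x}$,
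\begin{equation}\label{eq:offset}
\Lambda(h)\le\lambda\emp{h}^2+\frac{\sigma^2x}{2\lambda\mu_i}.
\end{equation}
\end{lemma}

\textit{Step 1: Nets.}
We may assume $\Psi^*<\infty$. Raising $\gamma_f$ from zero increases $\Psi$ by at most $\sqrt d\,\gamma_f$, so we can fix deterministic $0<\gamma_f\le\gamma_c$ with $\Psi(\gamma_f,\gamma_c)\le\Psi^*+u/\mu_i$. Let $\epsilon_k:=2^{-k}\gamma_c$, and let $m\ge0$ be the least integer with $\epsilon_m\le4\gamma_f$. For $1\le k\le m$, the interval $[\epsilon_{k+1},\epsilon_k]$ lies in $[\gamma_f,\gamma_c]$. Therefore
\begin{equation}\label{eq:dudley}
\sum_{k=1}^m\epsilon_k\sqrt{J_T(\epsilon_k)}\le2\int_{\gamma_f}^{\gamma_c}\sqrt{J_T(\epsilon)}\,d\epsilon<\infty .
\end{equation}
For $0\le k\le m$, let $\pi_k$ map each $g\in\Fs$ to a nearest point in a minimal $\epsilon_k$-net of $\Fs$. Set $\Delta_0:=\pi_0$ and $\Delta_k:=\pi_k-\pi_{k-1}$ for $k\ge1$. Each $\Delta_k$ takes at most $e^{2J_T(\epsilon_k)}$ values, and $\loc{\Delta_kg}\le3\epsilon_k$ for $k\ge1$.

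\medskip
\textit{Step 2: One union bound.}
Apply Lemma \ref{lem:offset} to every value of every $\Delta_k$, with
\[
x_k:=2J_T(\epsilon_k)+u+k+1,\qquad\lambda_0:=\frac18,\qquad\lambda_k:=\frac1{\epsilon_k}\sqrt{\frac{x_k}{\mu_i}}\quad(k\ge1).
\]
The total failure probability is at most $\sum_{k\ge0}e^{-u-k-1}\le\delta/4$. So all these inequalities hold, together with \eqref{eq:good}, with probability at least $1-3\delta/4$. On this event,
\begin{align*}
\Lambda(\Delta_0\widehat g)-\tfrac14\emp{\widehat g}^2&\lesssim\gamma_c^2+x_0/\mu_i,\\
\Lambda(\Delta_k\widehat g)&\lesssim\epsilon_k\sqrt{x_k/\mu_i}\qquad(1\le k\le m),\\
\Lambda(\widehat g-\pi_m\widehat g)&\lesssim\sqrt d\,\gamma_f .
\end{align*}
In the first line we used $\emp{\pi_0\widehat g}^2\le2\emp{\widehat g}^2+2\emp{\widehat g-\pi_0\widehat g}^2$.

\medskip
\textit{Step 3: Summation.}
The left sides above add up to $\Lambda(\widehat g)-\frac14\emp{\widehat g}^2$, which is at least $\frac14\emp{\widehat g}^2$ by \eqref{eq:basic}. On the right sides, use \eqref{eq:dudley} and
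\[
\sum_{k\ge1}\epsilon_k\sqrt{\frac{u+k+1}{\mu_i}}\lesssim\gamma_c\sqrt{\frac{u}{\mu_i}}\le\gamma_c^2+\frac{u}{\mu_i}.
\]
This gives $\emp{\widehat g}^2\lesssim\Psi(\gamma_f,\gamma_c)+u/\mu_i\le\Psi^*+2u/\mu_i$. \qed

\subsection{Proof of Lemmas \ref{lem:good} and \ref{lem:offset}}\label{subsec:markov}
\begin{proof}[Proof of Lemma \ref{lem:good}]
By Assumption \ref{ass:drift} and induction, $\E e^{\alpha|X_t|^2}\le1+B/(1-\rho)=C_{\rho,B}/4$ for all $t$. By Markov's inequality and \eqref{eq:RT}, the probability that some $X_t$ with $t<T$ lies outside $\BT$ is at most $\delta/4$.

The coordinates $\xi$ of $\varepsilon_1$ are sub-gaussian, so they satisfy $\E e^{(1+\xi^2)/\kappa}\le2$ for some $\kappa>0$ depending only on $\sigma$. By convexity, $\E e^{(1+|\varepsilon_1|^2/d)/\kappa}\le2$. The sum of i.i.d.\ terms
\[
V:=\sum_{t=0}^{T-1}\mathbf 1\{s(t+1)=i\}\big(1+|\varepsilon_{t+1}|^2/d\big)
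\]
thus has $\E e^{V/\kappa}\le(1+p_i)^T\le e^{\mu_i}$, and $\Prob(V>2\kappa\mu_i)\le e^{-\mu_i}\le\delta/4$.

Outside these two events, all $X_t$ with $t<T$ lie in $\BT$, the set $\mathcal I_i$ has at most $V\le2\kappa\mu_i$ elements, and $\sum_{t\in\mathcal I_i}|\varepsilon_{t+1}|\le\sqrt d\,V/2\le\kappa\sqrt d\,\mu_i$. This gives \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
Condition on the whole mode sequence. Then $\mathcal I_i$ is fixed, the law of the noise is unchanged, and $X_t$ is a function of $\varepsilon_1,\dots,\varepsilon_t$. Integrating out $\varepsilon_T,\dots,\varepsilon_1$ in turn with Assumption \ref{ass:noise} gives, for every $\theta>0$,
\[
\E\exp\left(\theta\mu_i\Lambda(h)-\tfrac12\theta^2\sigma^2\mu_i\emp{h}^2\right)\le1 .
\]
Take $\theta=2\lambda/\sigma^2$ and apply Markov's inequality.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}
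The only probabilistic input is the following lemma, proved in Section \ref{subsec:tail}.

\begin{lemma}[Lower tail for one function]\label{lem:tail}
Let $w$ be a function with values in $[0,M]$, and let $W:=\sum_{t=0}^{T-1}w(Z_t)^2$. For every $x>0$,
\[
\Prob\left(\sqrt W<\sqrt{\E W}-M\sqrt{Sx}\right)\le e^{-x}.
\]
\end{lemma}

\textit{Step 1: Lower brackets.}
If $g\in\Fs$ and $\pop{g}\ge r$, then $rg/\pop{g}\in\Fr$ by Assumption \ref{ass:class}. By homogeneity, it suffices to show that $\emp{g}\ge r/10$ for all $g\in\Fr$. Take an $r/2$-net of $\Fr$ with at most $e^{H_T(r)}$ elements. For each $h$ in the net, define
\[
w_h:=\big(|h|-r/2\big)_+\mathbf 1_{\BT},\qquad\text{so that }0\le w_h\le M_T .
\]
If $\loc{g-h}\le r/2$, then $|g|\ge w_h$ on all of $\R^d$. So it suffices to show that $\emp{w_h}\ge r/10$ for each $h$ in the net.

\medskip
\textit{Step 2: The brackets are large.}
Put $\tau:=I_T(F)/p_i$ and $\zeta:=M_T\sqrt{S(H_T(r)+u)/\mu_i}$. Condition \eqref{eq:onescale} says that $r/2-\tau/r\ge2\zeta$, and in particular $\tau\le r^2/2$. Since $\pop{h\mathbf 1_{\BT}}^2\ge r^2-\tau$ and $|h|\mathbf 1_{\BT}\le w_h+r/2$, we have
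\begin{equation}\label{eq:large}
\pop{w_h}\ge\sqrt{r^2-\tau}-\frac r2\ge\max\left\{r-\frac\tau r,\ \frac r{\sqrt2}\right\}-\frac r2\ge\max\left\{2\zeta,\ \frac r5\right\}.
\end{equation}

\textit{Step 3: One union bound.}
Apply Lemma \ref{lem:tail} with $w(Z_t)=w_h(X_t)\mathbf 1\{s(t+1)=i\}$ and $x=H_T(r)+u$. Here $W=\mu_i\emp{w_h}^2$ and $\E W=\mu_i\pop{w_h}^2$. Except with probability at most $e^{H_T(r)}e^{-x}=\delta/4$, every $h$ in the net therefore satisfies
\[
\emp{w_h}\ge\pop{w_h}-\zeta\ge\tfrac12\pop{w_h}\ge r/10,
\]
where the last two inequalities use \eqref{eq:large}. \qed

\subsection{Proof of Lemma \ref{lem:tail}}\label{subsec:tail}
Let $A$ be the event in the lemma, and assume $\Prob(A)>0$. Write $\|\cdot\|$ for the norm of $L^2(\Prob)$. Set $D_{-1}:=1$ and, for $0\le j<T$,
\[
D_j:=\frac{\Prob(A\mid Z_0,\dots,Z_j)}{\Prob(A)},\qquad b_j:=\big\|\sqrt{D_j}-\sqrt{D_{j-1}}\big\| .
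\]
Then $\E[D_jY]=\E[Y\mid A]$ for every non-negative function $Y$ of $Z_0,\dots,Z_j$. In particular $\E D_j=1$, and $D_j>0$ almost surely on $A$. It follows that
\[
b_j^2=2-2\E\sqrt{D_jD_{j-1}}=\E\left[2-2\sqrt{D_{j-1}/D_j}\ \Big|\ A\right].
\]
Since $2-2\sqrt y\le\log(1/y)$ for $y>0$, and $D_{T-1}=1/\Prob(A)$ on $A$, we get
\begin{equation}\label{eq:entropy}
|b|^2=\sum_{j=0}^{T-1}b_j^2\le\E\Bigg[\sum_{j=0}^{T-1}\log\frac{D_j}{D_{j-1}}\ \Bigg|\ A\Bigg]=\log\frac1{\Prob(A)} .
\end{equation}

Next let $a_{j,t}:=\big(\E[D_jw(Z_t)^2]\big)^{1/2}$, and fix $0\le j\le t$. By \eqref{eq:osc} we can write $\E[w(Z_t)^2\mid Z_0,\dots,Z_j]=c+v^2$, with a constant $c\ge0$ and a random variable $0\le v\le M\Gamma_{jt}$. Both $D_j$ and $D_{j-1}$ are functions of $Z_0,\dots,Z_j$ with mean one, so
\[
a_{j,t}^2=c+\big\|v\sqrt{D_j}\big\|^2,\qquad a_{j-1,t}^2=c+\big\|v\sqrt{D_{j-1}}\big\|^2 .
\]
The map $y\mapsto\sqrt{c+y^2}$ is $1$-Lipschitz, so the triangle inequality in $L^2(\Prob)$ gives
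\[
|a_{j,t}-a_{j-1,t}|\le\big\|v\big(\sqrt{D_j}-\sqrt{D_{j-1}}\big)\big\|\le M\Gamma_{jt}b_j .
\]
Summing over $0\le j\le t$ yields $|a_{t,t}-a_{-1,t}|\le M(\Gamma^\top b)_t$. Now $\sum_ta_{-1,t}^2=\E W$ and $\sum_ta_{t,t}^2=\E[W\mid A]$. By the definition of $A$, the triangle inequality in $\R^T$ and \eqref{eq:entropy},
\[
M\sqrt{Sx}<\sqrt{\E W}-\sqrt{\E[W\mid A]}\le M|\Gamma^\top b|\le M\sqrt{S\log(1/\Prob(A))}.
\]
Hence $\Prob(A)\le e^{-x}$. \qed

\appendix
\section{The excluded boundary value}\label{app:endpoint}
This appendix is not used in the proofs above. It shows that the one case of the printed statement that we omitted, $\overline K=1$, cannot be included.

\begin{claim}
Theorem \ref{thm:WT} is false for $\gamma=1/2$. This remains so if one requires $\mu_i\ge C_2\log(1/\delta)$ and lets all constants depend on $d$, the law of the noise and $(\alpha,\rho,B)$.
\end{claim}

\begin{proof}
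Take $d=1$, $\delta=1/2$, $i=1$ and noise uniform on $\{-1,1\}$. We let $T\to\infty$, with $q:=T^{-1/3}$ and $m:=\lceil T^{3/4}\rceil$.

\medskip
\textit{Step 1: The system.}
Call $\ell(x):=\lfloor4mx\rfloor\bmod m$ the label of $x$. Mode $1$ has probability $1-q$ and map $f_1^*(x):=\ell(x)/(4m)$. For $0\le j<m$, mode $j+2$ has probability $q/m$ and constant map $f^*_{j+2}:=1/2+j/(4m)$. Thus mode $1$ preserves the label, and with probability $q$ the label is reset to a uniform one.

Let $\mathcal G$ be the set of functions $g$ that depend only on the label and satisfy $0\le g\le1$ and $\max g\le2\int g\,d\nu$. This set is convex and compact, and contains the constants in $[0,1]$. It also contains each $f^*_{j+2}-f_1^*$, whose values lie in $(1/4,3/4)$ and differ from each other by less than $1/4$. Put $\mathcal F:=f_1^*+\mathcal G$. Since $|X_{t+1}|\le2$ whatever the value of $X_t$, the assumptions hold with $(\alpha,\rho,B)=(1,1/2,e^4)$ and $F=M_T=1$. Moreover, $I_T(F)=0$ for large $T$.

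\medskip
\textit{Step 2: The bound tends to zero.}
Two copies of the chain that are driven by the same modes and noise coincide after a reset. Hence $\Gamma_{jt}^2\le(1-q)^{t-j-1}$ for $j<t$. The row and column sums of $\Gamma$ are then at most $1+2/q$, so $S=O(T^{2/3})$.

For $0<r\le1$, every $g\in\mathcal G$ with $\pop{g}=r$ satisfies $0\le g\le2r$. The constant function $r$ is therefore an $r$-net of $\mathcal F^*_{1,r}$. With $\gamma=1/2$, the right side of \eqref{eq:critical} thus equals $\theta_Tr$ on $(0,1]$, where $0<\theta_T=O(\sqrt{S/T})$. For large $T$, the equation has the solution $r^*=2\theta_T/p_1$, which tends to zero. Also $J_T(\epsilon)\le m\log(1+1/\epsilon)$. Choosing $\gamma_f=\gamma_c=1/T$ shows that the right side of \eqref{eq:WT} tends to zero.

\medskip
\textit{Step 3: The risk does not.}
The label of $X_t$ is uniform given that a reset has occurred by time $t$. So any $k$ labels have total $\nu$-mass at most $1/(qT)+k/m$. The expected number of visited labels is at most $1+qT=o(m)$. Hence, with probability tending to one, the unvisited labels have mass at least $1/2$. On this event, take any ERM and change its error $\widehat g$ to $1$ on the unvisited labels. The new error has integral at least $1/2$, so it lies in $\mathcal G$, and the empirical loss is unchanged. We obtain an ERM with risk at least $1/2$, which contradicts \eqref{eq:WT} for large $T$.
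\end{proof}

\end{document}
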